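\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\fm{\mathfrak{m}}
\def\be{\mathbf{e}}
\def\bn{\mathbf{n}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bj{\mathbf{j}}
\def\bu{\mathbf{u}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{On non-attainability of sensitivities by the two-parameter regularization of a Hammerstein system with anisotropic $p$-Laplacian, $p>4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
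\maketitle

\begin{abstract}
We study the $(\e,k)$-regularization of an optimal control problem in the coefficients of the anisotropic $p$-Laplacian coupled with a Hammerstein equation. Here $\e$ removes the degeneracy and $k$ truncates the nonlinearity by uniformly Lipschitz cut-offs. The regularized costs are known to converge. We show that their derivatives may converge to a wrong limit. For every $p>4$ and $N\ge3$ we construct a uniformly elliptic $BV$ control and a smooth direction in which the cost has derivative $-1$, whereas the derivatives of the regularized costs tend to $+1$, however $\e\to0$ and $k\to\infty$ are coupled. Without truncation they tend to $-1$. The cause is a Lavrentiev gap for the linearized $p$-Laplacian. The control can be taken in $W^{1,m}$ for any given $m<3$. For $N=3$ this exponent is sharp for the limit $k\to\infty$ at fixed small $\e$, in the class of smooth domains, bounded sources and controls that are Lipschitz near the boundary.
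\end{abstract}

\section{Introduction}

Our purpose is to show that the approximation theorem of Durante, Kupenko and Manzo \cite{DKM} does not extend from the cost functional to its first derivative, and that the truncation in their scheme is responsible for this.

Let $\Omega\subset\R^N$ be a bounded domain and $p>2$. A control is a bounded, symmetric, uniformly positive definite matrix field $A$. It is admissible in \cite{DKM} if it obeys given spectral bounds and a given bound on the total variation of $A^{1/2}$. The regularized problem is to minimize
\begin{equation}\label{cost}
J_{\e,k}(A)=\int_\Omega|z-z_d|^2\,dx,
\end{equation}
where $y$ and $z$ solve
\begin{gather}
-\dv\Big(\big(\e+\cF_k(A\nabla y\cdot\nabla y)\big)^{\frac{p-2}{2}}A\nabla y\Big)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\label{state}\\
z+B\big(\phi_{\e,k}(y)+\phi_{\e,k}(z)\big)=0,\qquad \phi_{\e,k}(t)=\big(\e+\cF_k(t^2)\big)^{\frac{p-2}{2}}t.\label{hamm}
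\end{gather}
Here $B$ is a nonnegative integral operator, and $\cF_k(t)$ is a smoothed version of $\min\{t,k^2+1\}$. We put $\cF_\infty(t)=t$, so that $J:=J_{0,\infty}$ is the original cost.

The scheme is due to Casas, Kogut and Leugering \cite{CKL} for scalar coefficients; see \cite{AW} for a fractional version. In \cite{DKM} it is proved that the original problem is the variational limit of \eqref{cost}--\eqref{hamm} as $\e\to0$ and $k\to\infty$. The motivation given there is the derivation of optimality conditions. Indeed, the linearized state equation has the weight $|\nabla y|^{p-2}$, which may vanish or blow up, and the two parameters remove these two defects. The direct treatment of a related problem in \cite{KKL} needs additional hypotheses. For the scheme to serve this purpose, one would like its derivatives to converge to those of $J$.

For $p>4$ and $N\ge3$ they need not. Assuming that the $\cF_k$ are uniformly Lipschitz, we find data, a control $A$ and a smooth direction $U$ such that
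\begin{equation}\label{main}
J'(A)U=-1,\qquad \lim_{\e\to0}J'_{\e,\infty}(A)U=-1,\qquad \lim_{\substack{\e\to0\\ \mathbb N\ni k\to\infty}}J'_{\e,k}(A)U=+1 .
\end{equation}
Thus the derivative exists and the one-parameter regularization recovers it, but the two-parameter regularization reverses its sign. For $N=3$ the control is smooth except at one point, and it lies in $W^{1,m}$ for any prescribed $m<3$.

Behind \eqref{main} is the fact that smooth functions are not dense in the energy space of the linearized equation. Such gaps are well known for weights that may be chosen freely, and ours follows the pattern of Zhikov's example with two conducting cones \cite{Zh}; see also \cite{CM,BDS}. Density holds when the square root of the weight is in $H^1_{loc}$ \cite{CF96}, and it was checked for a particular linearized $p$-Laplacian in \cite{Va}. We know of no earlier gap for a weight generated by a solution with uniformly elliptic coefficients and bounded source. Producing the gap is only half of the task. Near the singularity the truncated states are not small perturbations of the original one, and we must show that they too insulate the two cones from each other.

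The insulation comes from a sheet folded like a snowflake, along which every state has a small gradient. We unfold it by a volume-preserving change of variables. This is a finite-depth variant of the bi-Lipschitz parametrizations of Grushin planes by Wu \cite{Wu} and Romney and Vellis \cite{RV}. It is built from straight and bent tiles, in the manner of the Peano snake of \cite{ACM}. If the sheet is stretched by a factor $1/\omega$, the weight on it is multiplied by $\omega^{p-2}$ and its transverse conductance by $\omega^{p-4}$. This explains the restriction $p>4$.

The control is constructed in Section 3, and the gap is described in Section 4. Section 5 contains barrier estimates that are uniform in $\e$ and $k$. In Section 6 we prove \eqref{main}. We also show there that, at fixed $\e$, truncation is harmless for $W^{1,N}$ controls that are Lipschitz near a smooth boundary, provided $f$ is bounded. We do not settle the cases $2<p\le4$ or $N=2$, and we do not claim that our control is optimal in the whole admissible set.

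\section{Notation and preliminaries}

We write $q=p/(p-1)$, and $a\approx b$ if $a/b$ lies between two positive constants. Constants do not depend on $\e$ and $k$ unless these are fixed. Throughout, $f\in L^\infty(\Omega)$.

\textit{The regularized operators.} As in \cite{DKM}, $\cF_k$ is a nondecreasing $C^1$ function, equal to $t$ on $[0,k^2]$ and to $k^2+1$ on $[k^2+1,\infty)$, with $\cF_k(t)\ge t$ in between. We always assume
\begin{equation}\label{lip}
\sup_k\|\cF_k'\|_{L^\infty}<\infty,
\end{equation}
which holds, for instance, if the same transition profile is used for all $k$. The parameters are either $0<\e\le1$ and $k\in\mathbb N\cup\{\infty\}$, or $(\e,k)=(0,\infty)$. The unique solution $y_{\e,k}$ of \eqref{state} is taken in $H^1_0(\Omega)$ if $k<\infty$ and in $W^{1,p}_0(\Omega)$ if $k=\infty$.

In this section we drop the indices. Put $a(A,\bu)=(\e+\cF_k(A\bu\cdot\bu))^{(p-2)/2}A\bu$ and
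\[
g=|A^{1/2}\nabla y|,\quad w=\frac{\phi(g)}{g},\quad \sigma=a(A,\nabla y),\quad M=D_{\bu}a(A,\nabla y),\quad e(t)=\frac{t\phi'(t)}{\phi(t)}.
\]
By \eqref{lip}, $1\le e\le e_1$ for some constant $e_1$, and $wA\le M\le e_1wA$. The definitions give
\begin{gather}
w\le Ck^{p-2},\qquad w\le C(1+\phi(g))^{\frac{p-2}{p-1}},\qquad g^2+\phi(g)^q\le C(1+g\phi(g)),\label{elem}\\
0\le 1-\frac{e(t)}{p-1}\le \e\,\phi(t)^{-\frac2{p-1}}\qquad\text{if }0<\phi(t)\le k^{p-1}.\label{elast}
\end{gather}
Testing \eqref{state} with $y$, and with $(\pm y-l)_+$ as in Stampacchia's method, we get
\begin{equation}\label{apriori}
\|y\|_{H^1_0}+\|y\|_{L^\infty}+\|wg^2\|_{L^1}+\|\sigma\|_{L^q}+\|w\|_{L^{p/(p-2)}}\le C .
\end{equation}
We shall use the following case of Lieberman's theorem \cite[Theorem 1.7]{Li91}.

\begin{lemma}\label{lieb}
Let $y$ be a bounded solution of the equation in \eqref{state} on a ball where $A$ is Lipschitz. Then $\nabla y$ is bounded and H\"older continuous on each smaller concentric ball. The estimates depend only on the balls, $N$, $p$, $e_1$, the ellipticity and Lipschitz constants of $A$, $\|f\|_{L^\infty}$ and $\|y\|_{L^\infty}$.
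\end{lemma}

\textit{Sensitivities.} For a bounded symmetric matrix field $U$ let
\begin{equation}\label{G}
G=-D_Aa(A,\nabla y)U=-w\Big(U\nabla y+\frac{e(g)-1}{2g^2}(U\nabla y\cdot\nabla y)A\nabla y\Big),\qquad |G|\le Cwg .
\end{equation}
The next lemma adapts an argument of Casas and Fern\'andez \cite{CF93}. Its proof is in the Appendix.

\begin{lemma}\label{deriv}
Fix $(\e,k)$ and suppose that $w>0$ a.e. As $h\to0$, $y(A+hU)\to y(A)$ in the state space, and the gradients of $h^{-1}(y(A+hU)-y(A))$ converge weakly in $L^2(w\,dx)$. The limit is the unique element $V$ of the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\Omega)\}$ such that
\begin{equation}\label{lin}
\int MV\cdot\nabla\varphi=\int G\cdot\nabla\varphi\qquad\forall\,\varphi\in C_c^\infty(\Omega).
\end{equation}
In particular $\int w|V|^2\le C$, uniformly in $\e$ and $k$.
\end{lemma}

For $\e>0$ we have $V=\nabla v_{\e,k}$ with $v_{\e,k}\in H^1_0(\Omega)$. We call $v_{\e,k}$ the sensitivity, and we write $J'_{\e,k}(A)U$ for the derivative of $J_{\e,k}(A+hU)$ at $h=0$.

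\textit{A change of variables.} For $\xi\in\R^3$ put $r=|\xi|$, $t=\log r$ and $s=\xi_3/r$. For axisymmetric integrands the volume element is $2\pi r^3\,dt\,ds$. Let $\be_r,\be_s$ be the unit vectors along $\nabla r,\nabla s$, and let $\be_\perp=\be_r\times\be_s$. Fix an even cut-off $\chi_0$, equal to $1$ for $|s|\le1/8$ and to $0$ for $|s|\ge1/4$. Given $\alpha\ge1$ and $\eta>0$, define for $0<r\le1$
\begin{gather*}
d=\chi_0(s)\sqrt{s^2+r^{2\eta}}+1-\chi_0(s)\approx|s|+r^\eta,\qquad \omega=d^\alpha,\\
T=\omega\,\be_r\otimes\be_r+\omega^{-1}\be_s\otimes\be_s+\be_\perp\otimes\be_\perp .
\end{gather*}
Note that $|\partial_t^i\partial_s^j\omega|\le C_{ij}\,\omega\, d^{-j}$, and that $T=I$ for $|s|\ge1/4$.

\begin{lemma}\label{geom}
There are arbitrarily large $\alpha$, and constants $c_\alpha$, with the following property. For every small $\eta>0$ there is a volume-preserving homeomorphism $X$ of $\R^3$ which fixes $0$, is a $C^\infty$ diffeomorphism of $\R^3\setminus\{0\}$, and satisfies
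\[
|DX\,T|+|(DX\,T)^{-1}|\le C,\qquad |D^2X|\le Cr^{-1-c_\alpha\eta}\qquad(0<r\le1).
\]
\end{lemma}

This proof is also deferred to the Appendix.

\section{Setting of the example}

Let $N=3$, $p>4$ and $1\le m<3$. We choose, in this order, $\nu\in(3,p)$, a number $\alpha\ge1$ from Lemma \ref{geom}, a small $\eta>0$ and $\kappa\in(0,1/4)$, so that
\begin{equation}\label{param}
\vartheta:=(\nu-1)\frac{p-2}{p-1}-2>0,\qquad \alpha\vartheta\ge3,\qquad \alpha\eta\le\frac1{2p-4},\qquad (4p+1)\kappa\le\eta .
\end{equation}
The first choice is possible because $p>4$, and then $\vartheta<p-4$. One more smallness condition on $\eta$, depending only on $\alpha$ and $m$, appears below. Put
\[
\lambda=1-\frac{1+\kappa}{p-2},\qquad \mu=\lambda-\kappa,\qquad g_0=r^{\lambda-1}\omega .
\]
Then $0<\mu<\lambda<1$ and
\begin{equation}\label{expo}
(p-1)(\lambda-1)=\mu-2,\qquad p(\lambda-1)=\lambda+\mu-3,\qquad g_0\ge c\,r^{-1/(2p-4)} .
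\end{equation}

\textit{The state and the flux near the origin.} A function $\psi(t,s)$ generates the divergence-free field
\[
\sigma[\psi]=r^{-2}\big(\psi_s\,\be_r-(1-s^2)^{-1/2}\psi_t\,\be_s\big).
\]
For $s\ge1/4$ we have $\int_0^s\omega^p\,ds'=s-c(r)$. As $r\to0$, $c(r)$ tends to some $c_0<1/4$, and its $t$-derivatives tend to zero. Choose smooth even functions $Y,\Pi$ on $[-1,1]$, equal to $1$ for $|s|\le1/4$, as follows. We require $Y'<0$ on $(1/4,1]$ and $Y(1/2)=0$. The function $P=(s-c_0)\Pi$ is to satisfy $P'>0$ on $[1/4,1/2)$, $P'<0$ on $(1/2,1]$ and $P(1)=0$. Set
\[
y_0=\frac{r^\lambda}{\lambda}Y(s),\qquad \psi_0=r^\mu\,\Pi(s)\int_0^s\omega^p\,ds',\qquad \bg=T\nabla y_0,\qquad \bh=T^{-1}\sigma[\psi_0].
\]
These objects are smooth for $r>0$, also on the axis, since $\psi_0/(1-s^2)$ is smooth. For $|s|\le1/4$,
\begin{equation}\label{gh}
\bg=g_0\be_r,\qquad \bh=g_0^{p-1}\Big(\be_r-\frac{\omega^2u_0}{\sqrt{1-s^2}}\,\be_s\Big),\qquad u_0:=\frac{\partial_t\psi_0}{\partial_s\psi_0}=O(|s|).
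\end{equation}
For $s\ge1/4$ we have $\bg\cdot\bh=g_0^p\,(YP'-\frac\mu\lambda PY'+o(1))$ as $r\to0$, and $YP'-\frac\mu\lambda PY'>0$ on $[1/4,1]$. Hence there is $r_0<1/4$, with $r_0^\eta<1/16$, such that for $r\le2r_0$
\[
|\bg|\approx g_0,\qquad|\bh|\approx g_0^{p-1},\qquad\bg\cdot\bh\approx g_0^p,\qquad |\psi_0|\approx r^\mu\omega^p|s|(1-|s|).
\]
Therefore the matrix
\[
Q=(\bg\cdot\bh)^{\frac2p-2}\,\bh\otimes\bh+I-|\bg|^{-2}\bg\otimes\bg
\]
is bounded and uniformly positive definite there. It satisfies $|\nabla Q|\le C/(rd)$ and $(Q\bg\cdot\bg)^{(p-2)/2}Q\bg=\bh$. The last identity says that $a_{0,\infty}(TQT,\nabla y_0)=\sigma[\psi_0]$.

\textit{Extension to the unit ball $\mathbb B$.} Let $\chi(r)$ be a cut-off equal to $1$ for $r\le r_0$ and to $0$ for $r\ge2r_0$. Let $y_1(r)$ be smooth and nondecreasing, constant for $r\le r_0/2$, with $y_1(1)=0$ and $y_1'>|\chi'y_0|$ for $r_0\le r\le1$. Define
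\begin{gather*}
\hat A=\chi\,TQT+(1-\chi)\big(r^{-4}\be_r\otimes\be_r+r^2(I-\be_r\otimes\be_r)\big),\\
\hat y=\chi y_0+y_1,\qquad \hat f=-\dv a_{0,\infty}(\hat A,\nabla\hat y)\quad(r>0).
\end{gather*}
Then $\hat A\approx T^2$ as quadratic forms. The function $\hat f$ vanishes for $r\le r_0/2$, and it is of class $C^2$ because $p>4$. We have $\hat y_s\ne0$ where $\chi>0$ and $1/4<|s|<1$, and $\hat y_r>0$ where $\chi=0$ or $|s|\le1/4$. So $\nabla\hat y\neq0$ on the connected set
\[
\cR=\overline{\mathbb B}\setminus Z,\qquad Z=\{(0,0,\xi_3):|\xi_3|\le2r_0\}.
\]
Finally, we put
\[
\Omega=X(\mathbb B),\qquad A\circ X=DX\,\hat A\,DX^{\top},\qquad y\circ X=\hat y,\qquad f\circ X=\hat f .
\]

\begin{proposition}\label{control}
The domain $\Omega$ is smooth, $f\in C^2(\overline\Omega)$, and $A$ is a control which is smooth on $\overline\Omega\setminus\{0\}$. If $\eta$ is small enough, then $A,A^{1/2}\in W^{1,m}(\Omega)$. Moreover, $y=y_{0,\infty}$.
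\end{proposition}

\begin{proof}
The bounds on $DX\,T$ show that $A$ is bounded and uniformly elliptic. Since $\omega\ge cr^{\alpha\eta}$, the chain rule gives $|\nabla A|\circ X\le Cr^{-1-c'\eta}$, where $c'$ depends only on $\alpha$. It suffices to require $m(1+c'\eta)<3$.

By \eqref{expo}, $g_0\in L^p$, so $y\in W_0^{1,p}(\Omega)$. Since $X$ preserves volume, $y$ solves the equation away from $0$. Cutting off a test function at $r\approx R$ produces an error $O(R^{\mu-2}R^{-1}R^3)=O(R^\mu)$. Hence the equation holds in $\Omega$.
\end{proof}

From now on we work on $\mathbb B$ and identify functions on $\Omega$ with their pull-backs by $X$. Fields and matrices are transformed accordingly, so that $A$ becomes $\hat A$ and the integrals in Section 2 are unchanged. Symbols without indices refer to $(\e,k)=(0,\infty)$. A function $\varphi\in C_c^\infty(\Omega)$ becomes a continuous function, smooth off the origin, with $|T\nabla\varphi|\le C$. We have $M_{\e,k}\approx w_{\e,k}T^2$ and
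\begin{equation}\label{weight}
w\approx r^{-1-\kappa}\omega^{p-2}\qquad(r\le r_0/2).
\end{equation}

\begin{proposition}\label{C1}
The states $y_{\e,k}$ depend only on $r$ and $|s|$. As $\e\to0$ and $k\to\infty$, the value $k=\infty$ being allowed, $y_{\e,k}\to y$ in $C^1_{loc}(\overline{\mathbb B}\setminus\{0\})$.
\end{proposition}

\begin{proof}
Every orthogonal map $O$ that preserves the axis preserves $\hat A$ and $\hat f$. The map $XOX^{-1}$ is bi-Lipschitz on $\Omega$, so the first claim follows from uniqueness.

Near $\partial\mathbb B$ use $r^3/3$ as the radial coordinate. Then the volume and the form $\hat A$ are those of a cylinder over the sphere, and the solutions extend across the boundary by odd reflection. Thus Lemma \ref{lieb} and \eqref{apriori} give compactness in $C^1_{loc}(\overline{\mathbb B}\setminus\{0\})$. Any limit lies in $W^{1,p}_0(\Omega)$ by Fatou's lemma. It solves the original equation, because the fluxes on $\Omega$ are bounded in $L^q$ and converge a.e. So it equals $y$.
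\end{proof}

\section{Existence of a Lavrentiev gap}

Let $W$ consist of all $u\in H^1_{loc}(\cR)$ that vanish on $\partial\mathbb B$ and satisfy $\|u\|_W^2:=\int M\nabla u\cdot\nabla u<\infty$. Since $w$ is continuous and positive on $\cR$, this is a Hilbert space, continuously embedded in $H^1_{loc}(\cR)$. Let $H$ be the closure of $C_c^\infty(\Omega)$ in $W$. By H\"older's inequality, $W^{1,p}_0(\Omega)\subset H$.

Take a smooth odd function $\Upsilon$ equal to $1$ on $[1,\infty)$. Take also a smooth odd function $\zeta$, compactly supported in $\{1/2<|s|<1\}$, with $\int_0^1\zeta=1$. Put
\[
v_*=\chi(4r)\,\Upsilon(s/r^\eta),\qquad \bj=r^{-2}\zeta(s)\,\be_r,\qquad \ell(u)=\int_{\mathbb B}\bj\cdot\nabla u .
\]
For small $R$, the gradient of $v_*$ vanishes in the shell $\{R<r<2R\}$ outside the layer $S_R=\{R<r<2R,\ |s|<r^\eta\}$. On this layer $\omega\approx R^{\alpha\eta}$, and
\begin{equation}\label{layer}
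|S_R|\sup_{S_R}|T\nabla v_*|^2\le CR^{3+\eta}R^{-2-2\eta-2\alpha\eta}=CR^{1-\eta-2\alpha\eta}.
\end{equation}

\begin{theorem}\label{gap}
We have $W=H\oplus\R v_*$ with $v_*\notin H$. For every $\zeta$ as above, $H=\ker\ell$.
\end{theorem}

\begin{proof}
\textit{Step 1.} By \eqref{weight}, \eqref{layer} and \eqref{param}, the energy of $v_*$ on $S_R$ is at most $CR^{\alpha\eta(p-4)-\eta-\kappa}\le CR^\eta$. Summing over dyadic $R$ gives $v_*\in W$. Next, $\int_{r<R}|\bj|^2/w\le CR^\kappa$ for small $R$, so $\ell$ is continuous on $W$. Integration along rays gives
\[
\ell(\varphi)=-2\pi\varphi(0)\int_{-1}^1\zeta\,ds=0\quad(\varphi\in C_c^\infty(\Omega)),\qquad \ell(v_*)=-4\pi .
\]
Hence $H\subset\ker\ell$ and $v_*\notin H$.

\textit{Step 2.} Let $u\in W$ and $\mathcal E(R)=\int_{r<2R}w|T\nabla u|^2$. Let $c_R^\pm$ be the mean of $u$ over $D_R^\pm=\{R<r<2R,\ \pm s>1/4\}$. Poincar\'e's inequality and \eqref{weight} give $|c^\pm_R-c^\pm_{R/2}|^2\le CR^\kappa\mathcal E(R)$. So the means converge along dyadic $R$ to limits $c^\pm$, and
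\[
\int_{D_R^\pm}|u-c^\pm|^2\le CR^{3+\kappa}\mathcal E(R).
\]
After subtracting a combination of $v_*$ and $\chi\in C_c^\infty(\Omega)$, we may assume $c^\pm=0$. It remains to prove that then $u\in H$.

The function $\omega$ is bounded, and it is comparable to an increasing function of $|s|$. Thus, for $0<s<1/4<s'<1/2$ and fixed $r$,
\[
\omega(s)^p|u(s)-u(s')|^2\le C\int_0^{1/2}\omega^{p-4}u_s^2\,ds\le Cr^{3+\kappa}\int_0^{1/2}w|T\nabla u|^2\,ds .
\]
The same holds for negative $s$. It follows that $\int_{R<r<2R}\omega^pu^2\le CR^{3+\kappa}\mathcal E(R)$. For a radial cut-off $\chi_R$ that passes from $0$ to $1$ in this shell, we have $|T\nabla\chi_R|\le C\omega/R$. Therefore $\int wu^2|T\nabla\chi_R|^2\le C\mathcal E(R)\to0$, and $\chi_Ru\to u$ in $W$.

So we may assume that $u$ vanishes near $0$ and, by truncation, that it is bounded. Away from $0$ the matrix $M$ is bounded, and the segment $Z$ has zero $H^1$-capacity. Hence we may also assume that $u$ vanishes near $Z$. The usual smoothing in $H^1_0$ now shows that $u\in H$.
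\end{proof}

\section{Estimates for the regularized states}

In this section $\e>0$ is small, $k$ is large or infinite, and $\phi=\phi_{\e,k}$. Put
\[
r_k=k^{-1/(1-\lambda)}\log k,\qquad r_\infty=0,\qquad \varrho=1+r_k/r .
\]
By \eqref{expo},
\begin{equation}\label{rk}
r_k^{\mu-2}=o(k^{p-1})\qquad(k\to\infty).
\end{equation}

\textit{The stream function.} For $0<r<r_0/2$ the flux $\sigma_{\e,k}$ is continuous and divergence-free. By Proposition \ref{C1} it is axisymmetric, orthogonal to $\be_\perp$ and tangent to $\{s=0\}$. Hence
\[
\sigma_{\e,k}=\sigma[\psi],\qquad\text{where }\ \psi=r^2\int_0^s\sigma_{\e,k}\cdot\be_r\,ds' .
\]
The function $\psi$ is odd in $s$. It vanishes at $s=\pm1$, because the total flux through a small sphere is zero.

For any function $\Psi(t,s)$ let $\partial\Psi=(\Psi_t,\Psi_s)$ and
\begin{equation}\label{norm}
\cN[\Psi]=\big|\hat A^{-1/2}\sigma[\Psi]\big|\approx r^{-2}\Big(\frac{|\Psi_s|}{\omega}+\frac{\omega|\Psi_t|}{\sqrt{1-s^2}}\Big).
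\end{equation}
At each point this is a Euclidean norm of $\partial\Psi$. Let $\bn=(n^t,n^s)$ be its gradient with respect to $\partial\Psi$, and let $\Dv\bn=r^{-3}\partial_t(r^3n^t)+\partial_sn^s$. We have $\cN[\psi]=\phi(g_{\e,k})$. The identity $\int\nabla y_{\e,k}\cdot\sigma[\varphi]=0$, valid for compactly supported $\varphi$, shows that $\psi$ is a weak solution of
\begin{equation}\label{dual}
\Dv\big(\phi^{-1}(\cN)\,\bn\big)=0,\qquad 0<s<1 .
\end{equation}
So are $-\psi$ and $\psi+\mathrm{const}$. A smooth function $\Psi$ with $\partial\Psi\ne0$ is a supersolution wherever
\[
\cL_e\Psi:=e\Dv\bn+\bn\cdot\partial\log\cN\le0\qquad\text{for }e=e\big(\phi^{-1}(\cN[\Psi])\big).
\]
For a given number $e$, the expression $\cL_e\Psi$ does not change when $\Psi$ is multiplied by a positive constant. The operator in \eqref{dual} is strictly monotone, so testing with $(\psi-\Psi-c)_+$, $c>0$, gives the comparison principle.

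Let $\fm(r)=\max_s|\psi(\log r,s)|$. Since $\sigma_{\e,k}\cdot\be_r$ is in $L^q$, hence in $L^1$, the function $\fm$ is integrable near $0$. More precisely, for fixed $(\e,k)$ we shall need
\begin{equation}\label{mzero}
\fm\ \text{ is nondecreasing},\qquad \fm(r)\to0\quad(r\to0).
\end{equation}
For $k<\infty$ the radial flux is in $L^2$, so $\int_0 r^{-2}\fm^2\,dr<\infty$ and $\liminf_{r\to0}\fm=0$. The maximum principle then gives \eqref{mzero}. For $k=\infty$ we use that $y_{\e,\infty}$ is H\"older continuous. Morrey's inequality on $\Omega$, where $|X(\xi)|\approx r$, and H\"older's inequality give, for fixed $\e$,
\[
\frac1R\int_{R<r<2R}|y_{\e,\infty}-y_{\e,\infty}(0)|\,\cN[\psi]\le CR^{-1}R^{1-3/p}R^{3/p}\|\cN[\psi]\|_{L^q(r<2R)}\to0 .
\]
Fix $R'$ and $c>\fm(R')$. Let $\varphi=(\pm\psi-c)_+$ on $\{r<R',\ s>0\}$ and $\varphi=0$ elsewhere. Test $\dv\sigma[\varphi]=0$ with $\chi_R\,(y_{\e,\infty}-y_{\e,\infty}(0))$ and let $R\to0$. We get $\int_{\varphi>0}g_{\e,\infty}\phi(g_{\e,\infty})=0$, so $\varphi=0$ and $\fm$ is nondecreasing. The second part of \eqref{mzero} for $k=\infty$ will follow from Lemma \ref{osc}, whose proof uses only the monotonicity of $\fm$.

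\textit{Barriers.} Put $\mathcal I_n=\int_0^s\exp(-s')\,\omega^n\,ds'$. Then $\mathcal I_n\approx s\,\omega^n$ for $s>0$.

\begin{lemma}\label{equator}
There are $r_1<r_0/2$ and $s_1<1/8$, independent of $\e$ and $k$, such that $\cL_e\Psi<0$ in $\Sigma=\{0<r<r_1,\ 0<s<s_1\}$ in the following cases:
\begin{itemize}
\item[(i)] $\Psi=\varrho^{a}r^\mu\mathcal I_n$, where $0\le a\le2p$, $n\in\{2,\nu\}$ and $n-1\le e\le e_1$;
\item[(ii)] $\Psi=\frac12(1-\exp(-Ls))+b(t)$, where $L\ge1$, $1\le e\le e_1$, and $|b'|+|b''|$ is small enough in terms of $L$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<s<1/8$, inverting $Q$ with the help of \eqref{gh} gives
\[
\cN[\Psi]^2=r^{-4}\Big(\omega^{-2}\Psi_s^2+\frac{\omega^2}{1-s^2}(\Psi_t-u_0\Psi_s)^2\Big).
\]
In both cases $\Psi_s>0$. With $u=\Psi_t/\Psi_s$ and $\Delta^2=1+\omega^4(u-u_0)^2/(1-s^2)$, we find
\[
\cN=\frac{\Psi_s\Delta}{r^2\omega},\qquad n^t=\frac{\omega^3(u-u_0)}{r^2(1-s^2)\Delta},\qquad n^s=\frac1{r^2\omega\Delta}-u_0n^t .
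\]
The bounds on the derivatives of $\omega$ give $|u|+|u_t|+|u_s|+|\partial_t\log\Psi_s|\le C$, with $C$ independent of $k$ and $L$. The first three bounds hold for $u_0$ too. Since $\omega\le d$, it follows that
\[
r^2\omega\,\cL_e\Psi=(1+O(d^2))\,\partial_s\log\Psi_s-(1+e)\,\partial_s\log\omega+O(d).
\]
Here $0\le\partial_s\log\omega\le\alpha/d$. In case (i) the right-hand side is $-1+(n-1-e)\partial_s\log\omega+O(d)$. In case (ii) it is at most $-(1+O(d^2))L+O(d)$. Both are negative when $d$ is small.
\end{proof}

\begin{lemma}\label{osc}
There is $\tau\in(0,1)$, independent of $\e$ and $k$, such that $\fm(\tau R)\le\frac34\fm(R)$ for $R\le r_1$.
\end{lemma}

\begin{proof}
Let $\theta=\arccos s$. For $\tau^2R<r<R$ consider
\[
\Psi=\tfrac12\big(1-\exp(-L\min\{s,\theta\})\big)+b(t),\qquad b(t)=\Big(\frac{t-\log(\tau R)}{\log\tau}\Big)^2 .
\]
We claim that all positive multiples of $\Psi$ are supersolutions, if $L$ is large and then $\tau$ is small. For $s<s_1$ this is Lemma \ref{equator}(ii).

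For $s\ge s_1/2$ use the coordinates $(t,\theta)$. The volume density is then $r^3\sin\theta$. Moreover, $(r^2\sin\theta\,\cN)^2$ is a uniformly positive quadratic form in $(\Psi_t,\Psi_\theta)$, with coefficients bounded in $C^1$. For a function $F(\theta)$ with $F'\neq0$ this gives
\[
r^2\sin\theta\,\cL_eF=c(t,\theta)\Big(\frac{F''}{|F'|}-\operatorname{sign}(F')\cot\theta\Big)+O(1),
\]
where $c\approx1$ and the $O(1)$ is independent of $F$. On the branch $\theta\le s$ the bracket equals $-L-\cot\theta$. On the branch $s\le\theta$, where $\sin\theta\ge1/2$, it equals $-L\sin\theta+O(1)$. So the whole expression is at most $-1$ for large $L$. Adding $b$ changes the positive coefficient of $\cot\theta$, and the remaining terms, by $O_L(|b'|+|b''|)$. This is small for small $\tau$. Where the branches meet, $\Psi$ is a minimum of two supersolutions. This proves the claim.

We have $\Psi\ge0$, and $\Psi\ge1$ for $r\in\{\tau^2R,R\}$. Since $\fm$ is nondecreasing, comparison gives $|\psi|\le\fm(R)\Psi$. At $r=\tau R$ we have $\Psi\le1/2$.
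\end{proof}

In particular, \eqref{mzero} now holds for all $k$, and comparison may be used on regions that reach $r=0$.

\begin{lemma}\label{growth}
For $r\le r_1$ we have $\fm(r)\le C(r+r_k)^\mu$. If $k=\infty$, then $c\psi_0\le\psi\le C\psi_0$ for $r\le r_1$ and $s\ge0$.
\end{lemma}

\begin{proof}
Let $\cN_0=(\bg\cdot\bh)^{1/q}\approx g_0^{p-1}$ and $\bn_0$ correspond to $\psi_0$. Since $\psi_0$ is the stream function of the original state, $\cL_{p-1}\psi_0=0$. Hence, for $F'>0$,
\begin{equation}\label{LF}
\cL_eF(\psi_0)=\frac{F''}{F'}\,\cN_0+\Big(1-\frac e{p-1}\Big)\bn_0\cdot\partial\log\cN_0 .
\end{equation}
By \eqref{expo} we can fix $\gamma\in(0,1/2]$ such that $g_0^{-2}\le C(r^\mu\omega^pd)^\gamma$. Using \eqref{norm}, we obtain
\[
g_0^{-2}\,\frac{|\bn_0\cdot\partial\log\cN_0|}{\cN_0}\le g_0^{-2}\,\frac{\cN[\log\cN_0]}{\cN_0}\le\frac{Cg_0^{-2}}{r^\mu\omega^pd\sqrt{1-s}}\le C\psi_0^{\gamma-1}.
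\]
Define $F_\pm$ by $F_\pm(0)=0$ and $F_\pm'(x)=C_\pm\exp(\mp x^\gamma)$. On $r=r_1$, Proposition \ref{C1} gives $\psi_s\to\partial_s\psi_0$ uniformly, and so $\psi_0/2\le\psi\le2\psi_0$ there. Fix $C_\pm>0$ such that $F_-(\psi_0)\le\psi\le F_+(\psi_0)$ on $r=r_1$.

For $r\ge r_k$ we have $\cN[F_\pm(\psi_0)]\approx g_0^{p-1}$, and this is at most $k^{p-1}$ by \eqref{rk}. By \eqref{elast}, the last term in \eqref{LF} is then bounded by $C\e\psi_0^{\gamma-1}\cN_0$. The first term equals $\mp\gamma\psi_0^{\gamma-1}\cN_0$. So for small $\e$, $F_+(\psi_0)$ is a supersolution and $F_-(\psi_0)$ is a subsolution in $\{r_k<r<r_1\}$.

For $k=\infty$ comparison proves the lemma. For $k<\infty$ it gives $\fm(r)\le\fm(r_k)+Cr^\mu$ for $r_k\le r\le r_1$. By Lemma \ref{osc},
\[
\fm(r_k)\le\tfrac34\fm(r_k/\tau)\le\tfrac34\fm(r_k)+Cr_k^\mu .
\]
Thus $\fm(r_k)\le Cr_k^\mu$, and the lemma follows.
\end{proof}

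\begin{lemma}\label{decay}
In $\Sigma$ we have $|\psi|\le C\varrho^{2p}r^\mu s\,\omega^\nu$.
\end{lemma}

\begin{proof}
We use two barriers. The first one brings the flux below the truncation level, and the second one exploits the $p$-growth there. Let
\[
\Psi_1=C_1(\varrho r)^\mu\mathcal I_2,\qquad \Psi_2=C_2\,\varrho^{2\nu-4}(\varrho r)^\mu\mathcal I_\nu .
\]
By Lemma \ref{growth} and Proposition \ref{C1}, we can fix $C_1,C_2$ so that $|\psi|\le\Psi_1\le\Psi_2$ on the sides $s=s_1$ and $r=r_1$ of $\Sigma$. By Lemma \ref{equator}(i), $\Psi_1$ is a supersolution. Hence $|\psi|\le\Psi_1$ in $\Sigma$.

On $\mathcal O=\Sigma\cap\{\Psi_2<\Psi_1\}$ we have $\varrho^2\omega\le C$. Therefore, on $\mathcal O$,
\[
\cN[\Psi_2]\approx(\varrho r)^{\mu-2}(\varrho^2\omega)^{\nu-1}\le C(r+r_k)^{\mu-2},\qquad \cN[\Psi_2]\ge c\,g_0^{p-1}\ge c .
\]
By \eqref{rk} and \eqref{elast}, the value of $e$ belonging to $\Psi_2$ is at least $p-1-C\e\ge\nu-1$ there. So $\Psi_2$ is a supersolution in $\mathcal O$. It dominates $|\psi|$ on $\partial\mathcal O$, and hence in $\mathcal O$. Thus $|\psi|\le\Psi_2$ in all of $\Sigma$.
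\end{proof}

To pass from $\psi$ to the weight we need a Caccioppoli inequality. Let $0\le\varphi(t,s)\le1$ be a cut-off supported in $\{0<r<r_1\}$, and let $\bar N$ be a constant with $|\psi|\,\cN[\varphi]\le\bar N$. Write $\cN=\cN[\psi]$. The identity $\int\nabla y_{\e,k}\cdot\sigma[\varphi^2\psi]=0$ yields
\[
\int\varphi^2\cN\phi^{-1}(\cN)\le2\bar N\int\varphi\,\phi^{-1}(\cN).
\]
The part of the right-hand side where $\varphi\cN\ge4\bar N$ is absorbed by the left-hand side. Elsewhere $\varphi\,\phi^{-1}(\cN)\le4\phi^{-1}(\bar N)$, because $\phi^{-1}(x)/x$ is nonincreasing. This proves the first of the inequalities
\begin{equation}\label{cacc}
\int_{\varphi=1}\cN\phi^{-1}(\cN)\le C\bar N\phi^{-1}(\bar N)\,|\operatorname{supp}\varphi|,\qquad \int_{\varphi=1}\cN\le C\bar N\,|\operatorname{supp}\varphi| .
\end{equation}
The second follows by treating the sets $\{\cN\le\bar N\}$ and $\{\cN>\bar N\}$ separately.

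\begin{proposition}\label{insul}
For large finite $k$ there are functions $v_*^k\in C_c^\infty(\Omega)$, equal to $v_*$ outside balls that shrink to $0$, such that for all small $R$
\[
\limsup_{\e\to0,\ k\to\infty}\int_{r<R}w_{\e,k}|T\nabla v_*^k|^2\le CR^\eta .
\]
\end{proposition}

\begin{proof}
Let $r_k'=r_k^{1+2\kappa}$, and let $R\ge r_k'$ be small. Then $\varrho\le CR^{-2\kappa}$ for $r\approx R$. Choose $\varphi=1$ on $S_R$, supported in a comparable layer, with $\cN[\varphi]\le CR^{-2-\eta-\alpha\eta}$. By Lemma \ref{decay} we may take
\[
\bar N=CR^{-4p\kappa}R^{\mu-2}R^{\alpha\eta(\nu-1)}\ge1 .
\]
By \eqref{cacc}, \eqref{elem} and Jensen's inequality, the mean of $w_{\e,k}$ over $S_R$ is at most
\[
C\bar N^{\frac{p-2}{p-1}}\le CR^{-1-(4p+1)\kappa+\alpha\eta(\vartheta+2)} .
\]
Together with \eqref{layer} and \eqref{param}, this gives
\[
\int_{S_R}w_{\e,k}|T\nabla v_*|^2\le CR^{\alpha\eta\vartheta-\eta-(4p+1)\kappa}\le CR^\eta .
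\]
Now let $v_*^k=\chi_{r_k'}v_*$, where the radial cut-off vanishes for $r\le r_k'$ and equals $1$ for $r\ge2r_k'$. Since $w_{\e,k}\le Ck^{p-2}$, the gradient of the cut-off contributes at most
\[
Ck^{p-2}r_k'=Ck^{-(p-2)\kappa/(1+\kappa)}(\log k)^{1+2\kappa}\to0 .
\]
It remains to sum over the dyadic layers.
\end{proof}

\begin{proposition}\label{wire}
There is $s_2<1$ such that $w_{\e,\infty}\ge c\,r^{-1-\kappa}$ for $|s|\ge s_2$, $r\le r_1/8$ and all small $\e$.
\end{proposition}

\begin{proof}
We use the two-sided bound in Lemma \ref{growth}. For cut-offs supported in $\{R/4<r<4R,\ s>1/4\}$ it allows $\bar N=CR^{\mu-2}$ in \eqref{cacc}. Here $\cN\phi^{-1}(\cN)\ge g_{\e,\infty}^p$ and $\bar N\phi^{-1}(\bar N)\le\bar N^q$. Hence the functions $R^{-\lambda}(y_{\e,\infty}(R\,\cdot)-\mathrm{const})$ are bounded in $W^{1,p}$, and so in $L^\infty$, on a fixed ball around $(0,0,1)$. They solve the homogeneous equation with parameter $\e R^{2-2\lambda}$ and with the uniformly Lipschitz coefficients $\hat A(R\,\cdot)$. By Lemma \ref{lieb} their fluxes $R^{2-\mu}\sigma_{\e,\infty}(R\,\cdot)$ are equicontinuous.

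On the axis, $\psi\ge c\psi_0$ gives $|\psi_s|\ge cr^\mu$. Therefore $\cN\ge cr^{\mu-2}$ in a fixed cone around the axis. Finally, $w_{\e,\infty}\ge\cN^{(p-2)/(p-1)}$.
\end{proof}

\section{Asymptotic analysis of the sensitivities}

Let $U$ be a bounded symmetric matrix field on $\Omega$. By \eqref{G}, the functional $u\mapsto\int G\cdot\nabla u$ is continuous on $W$. Let $v^H\in H$ and $v^W\in W$ be its Riesz representatives on $H$ and on $W$. By Theorem \ref{gap}, the orthogonal complement of $H$ is spanned by a unit vector $u_*$, and
\begin{equation}\label{rankone}
v^W=v^H+\Big(\int G\cdot\nabla u_*\Big)u_* .
\end{equation}
By Lemma \ref{deriv}, $v^H$ is the derivative of the original state in the direction $U$, in the weak topology of $W$.

\begin{theorem}\label{limits}
For the data of Section 3 and every bounded symmetric $U$, we have, weakly in $H^1_{loc}(\cR)$,
\[
v_{\e,\infty}\rightharpoonup v^H\quad(\e\to0),\qquad\qquad v_{\e,k}\rightharpoonup v^W\quad(\e\to0,\ \mathbb N\ni k\to\infty).
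\]
\end{theorem}

\begin{proof}
By Proposition \ref{C1}, $M_{\e,k}\to M$ and $G_{\e,k}\to G$ uniformly on compact subsets of $\cR$. The energies of $v_{\e,k}$ are bounded. So in either regime every sequence has a subsequence that converges weakly in $H^1_{loc}(\cR)$ to some $v\in W$.

On a measurable set $O$, both integrals in \eqref{lin} are bounded by $C(\int_Ow_{\e,k}|T\nabla\varphi|^2)^{1/2}$. For fixed $\varphi\in C_c^\infty(\Omega)$ this is uniformly small if $O$ is a small neighbourhood of $Z$, since the weights are equi-integrable by \eqref{apriori}. Hence
\begin{equation}\label{limeq}
\int M\nabla v\cdot\nabla\varphi=\int G\cdot\nabla\varphi\qquad\forall\,\varphi\in H .
\end{equation}

If the $k$ are finite, the same argument applies to the test functions $v_*^k$. We use Proposition \ref{insul} on $\{r<R\}$ and equi-integrability on the rest of $O$. Thus \eqref{limeq} holds for $\varphi=v_*$ too. By Theorem \ref{gap}, $v=v^W$.

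If $k=\infty$, choose $\zeta$ supported in $\{|s|>s_2\}$. By Proposition \ref{wire}, $\int_{r<R}|\bj|^2/w_{\e,\infty}\le CR^\kappa$ for small $R$. Since $v_{\e,\infty}$ is a limit of smooth functions in its own energy norm, $\ell(v_{\e,\infty})=0$. The same bound lets us pass to the limit, so $\ell(v)=0$. Hence $v\in H$, and $v=v^H$.
\end{proof}

We come to the main result.

\begin{theorem}\label{mainthm}
Let $N\ge3$, $p>4$ and $1\le m<3$. There exist a smooth bounded domain $\Omega\subset\R^N$, functions $f\in C^2(\overline\Omega)$ and $\beta,z_d\in C_c^\infty(\Omega)$, a control $A$ with $A,A^{1/2}\in W^{1,m}(\Omega)$, and a symmetric matrix field $U\in C_c^\infty(\Omega)$ with the following property. For the operator $Bu=\beta\int_\Omega\beta u\,dx$ and any cut-offs satisfying \eqref{lip}, the directional derivatives below exist, and
\[
J'(A)U=\lim_{\e\to0}J'_{\e,\infty}(A)U=-1,\qquad \lim_{\substack{\e\to0\\ \mathbb N\ni k\to\infty}}J'_{\e,k}(A)U=+1 .
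\]
For $N=3$, the control is smooth on $\overline\Omega$ except at one interior point.
\end{theorem}

\begin{proof}
\textit{Step 1.} Let $N=3$, and take the data of Section 3. Since $y\ne0$ a.e.\ and $u_*\not\equiv0$, there is a smooth $\beta\ge0$, supported in a small interior ball of $\cR$ on which $y\neq0$, such that
\begin{equation}\label{beta}
\int\beta|y|^{p-2}u_*\ne0,\qquad\int\beta|y|^{p-2}y\ne0 .
\end{equation}
The solutions of \eqref{hamm} are $z=c\beta$, where
\[
c+\int\beta\,\phi_{\e,k}(c\beta)=-\int\beta\,\phi_{\e,k}(y_{\e,k}).
\]
The left-hand side has derivative at least $1$ in $c$. So there is a unique solution $c_{\e,k}$, and $c_{\e,k}\to c_{0,\infty}$. Put $z_d=(c_{0,\infty}+1)\beta$.

We differentiate by means of Lemma \ref{deriv}. This is legitimate because $\phi'_{\e,k}$ is bounded and continuous for $k<\infty$, while $W^{1,p}_0(\Omega)\subset C(\overline\Omega)$ for $k=\infty$. We get
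\begin{equation}\label{Jprime}
J'_{\e,k}(A)U=\frac{2\|\beta\|_{L^2}^2\,(1+c_{0,\infty}-c_{\e,k})}{1+\int\beta^2\phi'_{\e,k}(c_{\e,k}\beta)}\int\beta\,\phi'_{\e,k}(y_{\e,k})\,v_{\e,k},
\end{equation}
where $v_{0,\infty}=v^H$. By Proposition \ref{C1} and Theorem \ref{limits}, there is $\Gamma>0$ such that
\begin{align*}
J'(A)U=\lim J'_{\e,\infty}(A)U&=\Gamma\int\beta|y|^{p-2}v^H=:\mathcal J^H(U),\\
\lim J'_{\e,k}(A)U&=\Gamma\int\beta|y|^{p-2}v^W=:\mathcal J^W(U).
\end{align*}

\textit{Step 2.} For $U=A$ we have $G=-\frac q2M\nabla y$. Since $y\in H$, it follows that $v^H=v^W=-\frac q2y$. By \eqref{beta}, $\mathcal J^H(A)=\mathcal J^W(A)\ne0$. On the other hand, the pointwise map $U\mapsto G$ in \eqref{G} is onto $\R^3$ wherever $\nabla y\ne0$. By \eqref{rankone} and \eqref{beta}, $\mathcal J^H\ne\mathcal J^W$. So the two functionals are linearly independent.

Each of them has the form $\int G\cdot\nabla\pi$ with an adjoint state $\pi\in W$, and so is given by an $L^1$ density. Hence they remain independent on $C_c^\infty$ matrix fields. We choose $U$ there with $\mathcal J^H(U)=-1$ and $\mathcal J^W(U)=1$.

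\textit{Step 3.} Let $N>3$. For large $c$, the map $(x,\theta)\mapsto(x_1,x_2,(x_3+c)^{1/(N-2)}\theta)$ embeds $\overline\Omega\times S^{N-3}$ in $\R^N$ with constant Jacobian. Push forward $A\oplus I$ and $U\oplus0$, and extend $f,\beta,z_d$ independently of $\theta$. By uniqueness the states do not depend on $\theta$. All integrals are multiplied by one constant, which is compensated by rescaling the kernel and $U$.
\end{proof}

\begin{remark}
For suitable constant spectral bounds and a suitable bound on the variation, the controls $A+hU$, $|h|\le h_0$, are admissible in the sense of \cite{DKM}. On the segment $0\le h\le h_0$, the control $A$ is a strict local minimizer of every $J_{\e,k}$ with $\e$ small and $k$ large and finite. Yet it violates the first-order necessary condition for $J$ on that segment.
\end{remark}

Theorem \ref{mainthm} also shows that for each fixed small $\e$ we have $J'_{\e,k}(A)U\ge1/2$ for large $k$, while $J'_{\e,\infty}(A)U\le-1/2$. The proof of Proposition \ref{C1} gives $y_{\e,k}\to y_{\e,\infty}$ uniformly on the support of $\beta$. By \eqref{Jprime}, $v_{\e,k}$ therefore does not converge weakly to $v_{\e,\infty}$. The following consequence of known regularity and density theorems shows that, for $N=3$, this cannot happen with $m=3$.

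\begin{theorem}\label{positive}
Let $N\ge3$, $p>2$, $f\in L^\infty(\Omega)$, and let $\partial\Omega$ be smooth. Let $A\in W^{1,N}(\Omega)$ be a control that is Lipschitz near $\partial\Omega$, and assume \eqref{lip}. Then for each fixed $\e\in(0,1]$ and each bounded symmetric $U$ we have $v_{\e,k}\rightharpoonup v_{\e,\infty}$ in $H^1_0(\Omega)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
In this proof $y,w,M,G$ refer to $(\e,\infty)$. By \cite{Li88}, $\nabla y$ is bounded near $\partial\Omega$. We can write
\[
\dv a_{0,\infty}(A,\nabla y)=\dv(|F|^{p-2}F)\qquad\text{with }\ |F|\le C(1+|\nabla y|)^{\frac{p-2}{p-1}} .
\]
Since $W^{1,N}\subset VMO$, the theorem of Kinnunen and Zhou \cite{KZ} applies: if $F\in L^l_{loc}$ with $l>p$, then $\nabla y\in L^l_{loc}$. By iteration, $\nabla y\in L^l(\Omega)$ for all finite $l$. As $\nabla A\in L^N$, $N>2$, and $w\ge\e^{(p-2)/2}$, the difference quotient method now gives $w|\nabla^2y|^2\in L^1_{loc}$. Hence $w\approx\varpi^2$ with $\varpi=(1+|\nabla y|^2)^{(p-2)/4}\in H^1_{loc}(\Omega)$.

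For a positive $\varpi\in H^1_{loc}(\R^N)$, the space $C_c^\infty$ is dense in $\{u:u,\nabla u\in L^2(\varpi^2dx)\}$; see \cite{CF96} and also \cite{To}. By truncation and a partition of unity, every $u\in H^1_0(\Omega)$ with $\int w|\nabla u|^2<\infty$ is therefore a limit of $C_c^\infty(\Omega)$ functions in the energy norm.

The operators $a_{\e,k}$ are strongly monotone, uniformly in $k$, and $a_{\e,k}(A,\nabla y)\to a_{\e,\infty}(A,\nabla y)$ in $L^2$. So $y_{\e,k}\to y$ in $H^1_0$. By \eqref{apriori}, $M_{\e,k}^{1/2}\to M^{1/2}$ in $L^2$ and $G_{\e,k}\to G$ in $L^1$. The sensitivities are bounded in $H^1_0$. If $v$ is the weak limit of a subsequence, Egorov's theorem gives $M_{\e,k}^{1/2}\nabla v_{\e,k}\rightharpoonup M^{1/2}\nabla v$ in $L^2$ along it. Thus $v$ has finite energy and satisfies \eqref{lin}. By the density just proved, $v=v_{\e,\infty}$.
\end{proof}

\section*{Appendix}

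\textbf{Proof of Lemma \ref{deriv}.}
Let $y_h=y(A+hU)$ and $v_h=(y_h-y)/h$. For $\varphi$ in the state space we have $\int M_h\nabla v_h\cdot\nabla\varphi=\int G_h\cdot\nabla\varphi$, where
\[
M_h=\int_0^1D_{\bu}a\big(A+hU,\nabla y+\theta\nabla(y_h-y)\big)\,d\theta,\qquad G_h=\frac{a(A,\nabla y)-a(A+hU,\nabla y)}{h}.
\]
Here $|G_h|\le Cwg$. Since $\phi(t)/t$ is nondecreasing and doubling, $M_h\approx w_hI$, where $w_h$ is the sum of the weights of $y$ and $y_h$. Taking $\varphi=v_h$ gives $\int w_h|\nabla v_h|^2\le C$.

We have $w_h\ge\e^{(p-2)/2}$, and also $w_h\ge c|\nabla(y_h-y)|^{p-2}$ if $k=\infty$. So $y_h\to y$ in the state space. Consequently $w_h^{-1/2}(M_h-M)$ tends to zero in measure and has equi-integrable square. It therefore tends to zero in $L^2$, and $\int(M_h-M)\nabla v_h\cdot\nabla\varphi\to0$ for smooth $\varphi$. Also $G_h\to G$ in $L^1$. The fields $\nabla v_h$ are bounded in $L^2(w\,dx)$ and lie in the closure of the smooth gradients. Each weak cluster point satisfies \eqref{lin}, which has only one solution in that closure. \qed

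\medskip
\noindent\textbf{Proof of Lemma \ref{geom}.}
We use a standard extension principle. Let $D,D'$ be planar discs of equal area with piecewise smooth boundaries. Suppose that a diffeomorphism of Jacobian one between neighbourhoods of the boundaries takes $\partial D$ onto $\partial D'$ and the inner side to the inner side. Then it agrees near $\partial D$ with a diffeomorphism $D\to D'$ of Jacobian one. Indeed, the smooth Schoenflies theorem gives some extension. Moser's argument \cite{Mo} corrects its Jacobian, since a compactly supported $2$-form of integral zero has a compactly supported primitive. Note also that a diffeomorphism between smooth arcs extends to a map of Jacobian one near the arcs, compatibly with such maps given near the ends. One only has to rescale a transversal coordinate.

\textit{Step 1: three tiles.} In the square $[0,2]\times[-1,1]$ consider the three paths that run from $(0,0)$ to the centre, and then to the midpoint of the right, upper or lower side. Index them by $\iota\in\{0,+,-\}$. Let $P_0=[0,2]\times[-\frac18,\frac18]$. Let $P_\pm$ be smooth bands around the two bent paths, with the following properties. Outside the concentric square of side $1$ they are straight of half-width $\frac18$, and each is cut by its path into two parts of area $\frac14$.

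The extension principle gives area-preserving diffeomorphisms $E_\iota:P_0\to P_\iota$ that are the identity near the left side and a rigid motion near the right side. We take $E_0=\mathrm{id}$.

\textit{Step 2: refinement.} Divide the square into $b^2$ equal cells, with $b$ odd and large. In each path, replace the same piece by a centrally symmetric square wave through the centres of cells. The wave is to have period $4/b$ and to fill a fixed portion of $[\frac18,\frac38]\times[-\frac1{16},\frac1{16}]$. Each new path passes once through each of $n$ cells, where $cb^2\le n<b^2$ and $n$ does not depend on $\iota$. It still bisects the area of $P_\iota$. Put
\[
\Lambda=\diag(n,b^2/n),\qquad L=n/b,\qquad \alpha=\frac{\log L}{\log(b^2/n)} .
\]
Then $\alpha\to\infty$ as $b\to\infty$.

The strip $P'=[0,2]\times[-\frac{n}{8b^2},\frac{n}{8b^2}]$ is a row of $n$ translates of $\Lambda^{-1}P_0$, which we call the children of $P_0$. Map them into the successive cells by the appropriate maps $b^{-1}E_{\iota'}\circ\Lambda$, composed with translations and rigid motions. This is a smooth area-preserving embedding of $P'$ in $P_\iota$. The path bisects every small band as well as $P_\iota$. So the two components of the complement of the image have equal areas, and these are the areas of the two components of $P_0\setminus P'$.

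Choose an odd diffeomorphism $\theta$ of $[-\frac18,\frac18]$ with $\theta(u)=u$ near the ends and $\theta(u)=u/L$ on a neighbourhood of $[-\frac{n}{8b^2},\frac{n}{8b^2}]$. The map
\[
\Gamma(u_1,u_2)=\big(u_1/\theta'(u_2),\,\theta(u_2)\big)
\]
preserves area. Near the left side of $P'$ it agrees with the embedding above. Apply the extension principle to the two components of $P_0\setminus P'$. We obtain an area-preserving diffeomorphism $\tilde E_\iota:P_0\to P_\iota$ that extends the embedding of $P'$ and equals $E_\iota$ near the horizontal sides. It equals $\Gamma$ near the left side, and the corresponding rigidly moved copy of $\Gamma$ near the right side. In the same way we get a transition map $E'_\iota:P_0\to P_\iota$, equal to $\Gamma$ near the left side and to $E_\iota$ near the other three sides.

\textit{Step 3: iteration.} Fix $\delta\in(0,1/2]$ and put $m_l=\lceil n^{\delta l}\rceil$, so that $m_{l+1}+1\le nm_l$. Start with the identity map of the half-plane $\{u_1\ge0\}$. The tiles of generation $0$ are $P_0+(2i,0)$, $i\ge0$. At stage $l=0,1,\dots$, the map on each tile of generation $l$ is $b^{-l}E_\iota\circ\Lambda^l$, up to a translation and a rigid motion. Replace $E_\iota$ by $\tilde E_\iota$ on the first $m_l$ tiles from the left, and by $E'_\iota$ on the next one. The children of the first $m_l$ tiles form generation $l+1$.

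The pieces fit together smoothly, and the modified regions shrink to $0$. In the limit we get an area-preserving homeomorphism $\Theta$ of the half-plane which is a smooth diffeomorphism off $0$. It satisfies
\begin{equation}\label{nested}
\Theta(\Lambda^{-j}P_0)=b^{-j}P_0\qquad(j\ge0).\tag{A.1}
\end{equation}
Suppose that $l$ is the last generation of a tile containing a given point. Then at that point $\Theta$ is a rescaled copy, as above, of one of the nine maps $E_\iota,\tilde E_\iota,E'_\iota$.

\textit{Step 4: rotation.} Take a smooth convex arc in the half-plane that is symmetric about the $u_1$-axis, is vertical near its midpoint, and meets the $u_2$-axis orthogonally. For $0<a<1$, dilate it and parametrize it by $(h_1(s),h_2(s))$, $|s|\le1$, so that $ah_1h_2'-(1-a)h_2h_1'=1/3$. Then
\[
\Phi_a(r,s)=\big(r^{3a}h_1(s),\,r^{3-3a}h_2(s)\big)
\]
is a diffeomorphism onto the punctured half-plane, with Jacobian $r^2$. Define $a$ by $b^{2a}=n$. Let $X$ act as $\Phi_{1/2}^{-1}\circ\Theta\circ\Phi_a$ in each meridian half-plane. Then $X$ preserves volume, and $|X(\xi)|\approx|\xi|$ for $|\xi|\le 1$ by \eqref{nested}. It is smooth on the axis away from $0$, because $(1-s'^2)/(1-s^2)$ is smooth and positive, where $(r',s')$ is the image of $(r,s)$.

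\textit{Step 5: estimates.} It suffices to treat $r\approx b^{-2j/3}$ with $j$ large. After dilation to unit size, $X$ is given by the same formula with $\Theta$ replaced by $\Theta_j=b^j\Theta\circ\Lambda^{-j}$. Write the last generation at $\Phi_a(r,s)$ as $j+i$. Up to constant factors, the conditions for lying in a tile of generation $j+i$ are
\[
|s|\le(n/b^2)^i\qquad\text{and}\qquad h_1(s)\,n^{-j}\le n^{-(1-\delta)(j+i)} .
\]
Hence
\[
(n/b^2)^i\approx|s|+r^\eta\approx d,\qquad L^{-i}\approx\omega,\qquad\text{where }\ \eta=\frac{(3-3a)\delta}{1-\delta}.
\]
Every small $\eta>0$ arises in this way. By Step 3,
\[
D\Theta_j=O(1)\diag(\omega^{-1},\omega),\qquad |D^2\Theta_j|\le Cn^{2i}\le Cr^{-c_\alpha\eta}.
\]
The matrix $\diag(\omega^{-1},\omega)\,D\Phi_a\,\diag(\omega,\omega^{-1})$ is bounded at unit scale, because $h_1'=0$ near $s=0$.

On $\{|s|\ge1/4\}$ the index $i$ is bounded, so there the maps $\Theta_j$ and their inverses are bounded in $C^3$. This gives the required estimates near the axis. It also shows that the image of $\{|s|\le1/2\}$ stays at a definite angle from the axis. On that set the chain rule gives $|DX\,T|\le C$ and, after enlarging $c_\alpha$, $|D^2X|\le Cr^{-1-c_\alpha\eta}$. Since $\det(DX\,T)=1$, the inverse of $DX\,T$ is bounded as well. \qed

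\end{document}
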